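# Verifying dissipativity from one trajectory under unknown Gaussian noise with a dimension-free safety factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven tests certify dissipativity of every system that is consistent with a noise bound. In experiments this bound is unknown, and it is tempting to set it slightly above the least-squares residual. We ask how small the safety factor between the two can be when only one trajectory is available. With the usual regression, the factor must in the worst case grow with the number of inputs. We show that this dependence disappears if each stretch of the output is regressed on the samples that precede *and follow* it. We assume a difference equation with a known lag bound, open-loop inputs, white Gaussian equation noise of unknown nonsingular covariance, and a quadratic supply rate that is nonpositive at zero input. With $\nu\ge1$ residual degrees of freedom, the factor $\alpha^{-2/\nu}$ then keeps the probability of a false certificate at most $\alpha$, for any $\alpha\le 1/8$. This holds at finite data length and without assuming stability. The frequency condition of the test is implied by one linear matrix inequality (LMI). For stable plants with white Gaussian inputs and a single simple gain peak, we also find the limit distribution of the certified gain. A factor that grows as the square root of the number of regressors for least-squares ellipsoids is replaced by $\sqrt{2\log(1/\alpha)}$, at the price of a constant controlled by the block length, the lag and a time constant.

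## I. Introduction

Bounds on the operator gain or the passivity index of a plant are often all that a feedback theorem needs, so it is attractive to obtain them directly from measurements. Koch, Berberich and Allgöwer [1] do this from one noisy trajectory. Given a bound on the noise, their LMI provides a storage function for all systems that could have produced the data. The guarantee rests on the true system being one of them.

In the two-tank experiment of [1], no noise bound is known. The authors vary it and report results close to the lowest value that the data allow. This raises a question about the method. *How far above the residual must the noise bound lie for the certificate to be true, and must the true system be consistent with it at all?*

Earlier guarantees fall roughly into three groups. The first assumes a deterministic noise bound [1]–[3]. The second builds a region that contains the true parameters with high probability. For independent transitions, the squared radius in [4, Prop. 2.4] is proportional to the number of states and inputs. Regions for one trajectory are available from self-normalized bounds [5], from randomized inputs [6] and from stochastic set-membership estimation [7]. The third group uses frequency-wise error bounds from prediction-error theory, discussed in [8]. These need only two degrees of freedom per frequency for a scalar system, but they rely on asymptotic normality.

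We obtain a two-degree-of-freedom threshold with a finite-sample guarantee, for one trajectory of a multivariable plant. The obstacle is that the regressors depend on the noise, and Prop. 1 shows that the resulting bias defeats the usual regression. We remove the dependence by conditioning on regularly spaced stretches of the output. This leaves information about stability behind, which a separate check on the last samples restores.

Our main result, Thm. 1, bounds the probability of a false certificate by $\alpha\le1/8$. It covers open-loop data, white Gaussian equation noise and supply rates with $s(0,y)\le0$. Its safety factor depends on the dimensions only through the residual degrees of freedom. Under the asymptotic assumptions of Thm. 3, the gain bound is sharper, for sufficiently many regressors relative to the plant's time constant, than any common-storage bound over a least-squares ellipsoid that contains the true system.

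Several ideas come from statistics. Exact inference through two-sided autoregressions is due to Ogawara [9] and was developed in [10]. Testing a union of hypotheses without a multiplicity correction is the intersection-union principle [11]. The elimination of nuisance directions in Lem. 3 adapts the idea behind the subset Anderson–Rubin test [12] to complex frequencies. The bias in Prop. 1 is Nickell's [13]. That an uncertainty set can give valid guarantees without covering the truth is known in distributionally robust optimization [14]. The contribution here is to obtain an infinite-horizon dissipativity certificate from these ideas and to determine its accuracy.

Sec. II fixes the setting, and Sec. III treats the usual regression. Sec. IV presents the test and its guarantee. Sec. V gives the LMI, and Sec. VI analyzes the gain bound.

## II. Problem setup

We observe $\{u_k,y_k\}_{k=0}^{N-1}$, with $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$, from the system

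$$
\sum_{i=0}^{l}a_iy_{k-i}=\sum_{i=0}^{l}b_iu_{k-i}+v_k,\qquad a_0=I. \tag{1}
$$

The coefficients are unknown. The integer $l\ge1$ may overestimate the lag. We write $a(z)=\sum_i a_iz^{-i}$, $b(z)=\sum_i b_iz^{-i}$, $G=a^{-1}b$ and $|x|_P^2=x^*Px$. The system is *stable* if $\det a(z)\ne0$ for $|z|\ge1$.

**Assumption 1.** The samples $v_l,\dots,v_{N-1}$ are independent $\mathcal N(0,\Sigma)$ vectors with unknown $\Sigma\succ0$. They are independent of the inputs and of $y_0,\dots,y_{l-1}$.

**Assumption 2.** The supply rate is $s(w)=w^*\Pi w$, where $w=(u,y)$ and $\Pi$ is real symmetric. It is chosen independently of the data and satisfies $s(0,y)\le0$ for all $y$.

Assumption 2 covers the operator gain, $s=\gamma^2|u|^2-|y|^2$, and input-feedforward passivity. Input-state data with a known output map are included by taking $l=1$, letting $y$ be the state, and substituting the output map into $s$.

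As in [1], the extended state $\xi_k$ collects the $l$ inputs and outputs before time $k$.

**Definition 1.** System (1) is *strictly dissipative* if there is $P\succ0$ such that $|\xi_{k+1}|_P^2-|\xi_k|_P^2<s(u_k,y_k)$ whenever $v_k=0$ and $(\xi_k,u_k)\ne0$.

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [15] in the following form. Let $x^+=Ax+Bv$, where $A$ has no eigenvalue on the unit circle, and let $q$ be a real quadratic form. Then $q(x,v)>0$ for all nonzero complex $(x,v)$ with $x^+=zx$ and $|z|=1$ if and only if there is a real symmetric $P$ with $(x^+)^\top Px^+-x^\top Px<q(x,v)$ for all $(x,v)\neq0$.

**Lemma 1.** Under Assumption 2, system (1) fails to be strictly dissipative if and only if there are $z\in\mathbb C$ and a complex $w=(u,y)\ne0$ such that

$$
|z|\ge1,\qquad a(z)y=b(z)u,\qquad s(w)\le0,\qquad\text{and either } |z|=1\text{ or }u=0. \tag{2}
$$

Any such $w$ lies in a $p$-dimensional subspace $\mathcal L\subset\mathbb C^{m+p}$ on which $s\le0$.

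*Proof.* If (2) holds, then $z^kw$ solves (1) without noise. Def. 1 would give $0\le(|z|^2-1)|\xi_0|_P^2<s(w)$, a contradiction.

Suppose that no such pair exists. Taking $u=0$ shows that the system is stable. The KYP lemma gives a symmetric $P$ that satisfies the strict dissipation inequality. For $u_k=0$ this is a strict Lyapunov inequality, so $P\succ0$.

For the last claim, let $\mathcal Y=\{0\}\times\mathbb C^p$. If $w\in\mathcal Y$, take $\mathcal L=\mathcal Y$. Otherwise, add $w$ to a $(p-1)$-dimensional subspace of $\mathcal Y$ that is $\Pi$-orthogonal to $w$. ∎

## III. Noise bounds from one-sided residuals

We first consider the input-state setting of [1, Sec. IV], with the bound on the noise energy set to $\kappa$ times the least-squares residual energy. On one trajectory, the margin $\kappa-1$ cannot be of order $1/N$ uniformly in the dimension.

**Proposition 1.** Fix an integer $T\ge2$ and $1\le\kappa<1+3/(2T-1)$. Consider the scalar system

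$$
x_{k+1}=x_k+e_1^\top u_k+v_k,\qquad y_k=x_k,
$$

with $m$ inputs and independent standard Gaussian noise. Apply $u_k=e_j$, the $j$-th unit vector, for $(j-1)T\le k<jT$, so that $N=Tm$. The true gain is infinite. Yet, with probability tending to one as $m\to\infty$, all consistent systems share a quadratic storage function for some finite gain.

*Proof.* Minimizing the residual energy of a model $(A',B')$ over $B'$ removes the mean on each interval of length $T$. Denote the centered signals by $\tilde x$ and $\tilde v$. On every interval after the first,

$$
\mathbb E\sum\tilde v_k^2=T-1,\qquad \mathbb E\sum\tilde x_k\tilde v_k=-\frac{T-1}2,\qquad \mathbb E\sum\tilde x_k^2=\frac{T^2-1}6 .
$$

These sums are independent across intervals. Hence the minimized energy, divided by $m$, converges coefficientwise in probability to

$$
(T-1)+(T-1)(A'-1)+\tfrac16(T^2-1)(A'-1)^2 .
$$

This polynomial is minimal at $(T-2)/(T+1)\in[0,1)$. Its value at $A'=1$ is $1+3/(2T-1)$ times its minimum. With probability tending to one, the consistent set is therefore a compact ellipsoid on which $|A'|<1$. A large multiple of $x^2$ is then a common storage function for a large enough gain. ∎

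A margin of $3m/(2N)$ is thus still too small, even for a plant with one state.

## IV. Dissipativity from two-sided residuals

Choose a block length $L>l$, put $J=L-l$, and let $N=ML+l$, discarding surplus samples. Block $j\in\{0,\dots,M-1\}$ covers the times $jL,\dots,jL+L+l-1$. It consists of:

- the left boundary $\bar y_j=(y_{jL},\dots,y_{jL+l-1})$;
- the interior $\tilde y_j=(y_{jL+l},\dots,y_{jL+L-1})\in\mathbb R^{pJ}$;
- the right boundary $\bar y_{j+1}$;
- the vector $\bar u_j$ of its $L+l$ inputs.

We regress $\tilde y_j$ on $\phi_j=(\bar u_j,\bar y_j,\bar y_{j+1})\in\mathbb R^d$, where $d=(L+l)m+2lp$. Let $Y$ and $\Phi$ have the columns $\tilde y_j$ and $\phi_j$, and set

$$
\Gamma=\Phi\Phi^\top,\qquad \hat\Theta=Y\Phi^\top\Gamma^{-1},\qquad \hat S=(Y-\hat\Theta\Phi)(Y-\hat\Theta\Phi)^\top,\qquad \nu=M-d .
$$

The $L$ instances of (1) within a block read

$$
\mathcal A\tilde y_j+\mathcal B\phi_j=\bar v_j,\qquad \bar v_j=(v_{jL+l},\dots,v_{jL+L+l-1}).
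$$

The matrix $\mathcal A$ has full column rank because $a_0=I$. With $\Sigma_L=I_L\otimes\Sigma$, define

$$
\Lambda=\mathcal A^\top\Sigma_L^{-1}\mathcal A,\qquad \Theta=-\Lambda^{-1}\mathcal A^\top\Sigma_L^{-1}\mathcal B .
$$

**Lemma 2.** Under Assumption 1, and conditionally on all inputs and boundaries, the columns of $\mathcal E=Y-\Theta\Phi$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors. Every noise-free block satisfies $\tilde y=\Theta\phi$.

*Proof.* The map from the noise to the outputs is triangular with unit diagonal. Given the inputs and $\bar y_0$, the outputs therefore have a density proportional to

$$
\prod_j\exp\Big(-\tfrac12|\mathcal A\tilde y_j+\mathcal B\phi_j|^2_{\Sigma_L^{-1}}\Big).
$$

Each interior occurs in exactly one factor and in none of the $\phi_j$. Completing the square proves the first claim. The second follows from

$$
\tilde y-\Theta\phi=\Lambda^{-1}\mathcal A^\top\Sigma_L^{-1}(\mathcal A\tilde y+\mathcal B\phi). \tag{3}
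$$

∎

For $z\ne0$, let $F(z)w$ and $H(z)w$ be the interior and the regressor of the block $(z^kw)_{k=0}^{L+l-1}$. We demodulate the interior with

$$
D(z)=\begin{pmatrix}z^{-l}I_p&\cdots&z^{-(L-1)}I_p\end{pmatrix}
$$

and define, omitting the argument $z$,

$$
E=D(F-\hat\Theta H),\qquad S=D\hat SD^*,\qquad K=H^*\Gamma^{-1}H .
$$

For a level $\alpha$, put $\theta=\alpha^{-2/\nu}-1$ and

$$
\mathcal C(z)=\{w\in\mathbb C^{m+p}:\ Eww^*E^*\preceq\theta\,|w|_K^2\,S\}.
$$

This cone consists of the $w$ for which $D(F-\Theta'H)w=0$ holds for some complex $\Theta'$ with

$$
(Y-\Theta'\Phi)(Y-\Theta'\Phi)^*\preceq\alpha^{-2/\nu}\hat S. \tag{4}
$$

Indeed, (4) is equivalent to $(\Theta'-\hat\Theta)\Gamma(\Theta'-\hat\Theta)^*\preceq\theta\hat S$. So (4) is an energy bound as in [1], with safety factor $\alpha^{-2/\nu}$.

**Definition 2.** Fix $\rho>1$. The data *pass the test* if $\Gamma\succ0$ and both of the following hold.

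- **(T1)** $s(w)>0$ for all nonzero $w\in\mathcal C(z)$ and all $1\le|z|\le\rho$.
- **(T2)** The vector $\phi_{\rm end}=(0,0,\bar y_M)$ satisfies
$$
\phi_{\rm end}^\top\Gamma^{-1}\phi_{\rm end}\le \frac{\alpha^3\rho^{2L(M-1)}}{11M}.
$$

Condition (T2) rules out poles beyond the radius $\rho$. We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $L>l$, $\rho>1$ and $0<\alpha\le1/8$ be chosen independently of the data, and suppose that $\nu\ge1$. If system (1) is not strictly dissipative, then the data pass the test with probability at most $\alpha$.

We prove one lemma for each of the two conditions, under the hypotheses of the theorem.

**Lemma 3.** Let $(z,w_0)$ satisfy (2), and let $\mathcal L\ni w_0$ be as in Lem. 1. Condition on inputs and boundaries for which $\Gamma\succ0$. With probability at least $1-\alpha$, the set $\mathcal L\cap\mathcal C(z)$ contains a nonzero vector.

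*Proof.* Write $\Phi^\dagger=\Phi^\top\Gamma^{-1}$. Choose a real orthogonal projector $\mathcal P_1$ of rank two whose range lies in the row space of $\Phi$ and contains the real and imaginary parts of $\Phi^\dagger Hw_0$. Put

$$
\mathcal P_2=\Phi^\dagger\Phi-\mathcal P_1,\qquad \mathcal P_3=I-\Phi^\dagger\Phi .
$$

By Lem. 2, the three matrices $\mathcal E\mathcal P_i$ are independent. Moreover, $\mathcal P_3$ has rank $\nu$ and $\hat S=\mathcal E\mathcal P_3\mathcal E^\top$.

Define $\Theta^\circ=\Theta+\mathcal E\mathcal P_2\Phi^\dagger$, so that $\hat\Theta-\Theta^\circ=\mathcal E\mathcal P_1\Phi^\dagger$. We have $Fw_0=\Theta Hw_0$ by Lem. 2, and $\mathcal P_2\Phi^\dagger Hw_0=0$. Hence the map

$$
D(F-\Theta^\circ H):\ \mathcal L\to\mathbb C^p
$$

annihilates $w_0$. Both spaces have dimension $p$, so there is $\mu\ne0$ with $\mu^*D(F-\Theta^\circ H)=0$ on $\mathcal L$. Choose $\mu$ as a measurable function of $\mathcal E\mathcal P_2$, and put $\psi=D^*\mu\ne0$.

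Now condition also on $\mathcal E\mathcal P_2$, which fixes $\psi$. For a column $e$ of $\mathcal E$, let $\sigma_1\ge\sigma_2\ge0$ be the eigenvalues of the unconditional covariance of $(\operatorname{Re}\psi^*e,\operatorname{Im}\psi^*e)$, computed for this fixed $\psi$. Then $\sigma_1>0$, and

$$
|\psi^*\mathcal E\mathcal P_1|^2=\sigma_1X_1+\sigma_2X_2,\qquad \mu^*S\mu=|\psi^*\mathcal E\mathcal P_3|^2=\sigma_1Z_1+\sigma_2Z_2
$$

in joint distribution, with independent $X_i\sim\chi^2_2$ and $Z_i\sim\chi^2_\nu$. By Lem. 5 in the appendix, with probability at least $1-\alpha$,

$$
|\psi^*\mathcal E\mathcal P_1|^2\le\theta\,\mu^*S\mu\qquad\text{and}\qquad\mu^*S\mu>0 .
$$

On this event, every $w\in\mathcal L$ satisfies

$$
|\mu^*Ew|^2=|\psi^*\mathcal E\mathcal P_1\Phi^\dagger Hw|^2\le\theta\,\mu^*S\mu\,|w|_K^2. \tag{5}
$$

Since $\dim\mathcal L=p$ and $S\mu\ne0$, there are a nonzero $w\in\mathcal L$ and $t\in\mathbb C$ with $Ew=tS\mu$. For this $w$, (5) gives $|t|^2\mu^*S\mu\le\theta|w|_K^2$. Consequently,

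$$
Eww^*E^*=|t|^2S\mu\mu^*S\preceq|t|^2(\mu^*S\mu)S\preceq\theta|w|_K^2S .
$$

∎

**Lemma 4.** If $\det a(z)=0$ for some $|z|>\rho$, then the probability that $\Gamma\succ0$ and (T2) holds is at most $\alpha$.

*Proof.* Iterating (1) gives $\bar y_{j+1}=A_L\bar y_j+B_L\bar u_j+\omega_j$, where $\omega_j$ is a linear function of $\bar v_j$. The $\omega_j$ are independent and identically distributed Gaussian vectors. Their covariance is nonsingular, because the last $l$ noise samples enter through a triangular matrix with unit diagonal.

The matrix $A_L$ has the eigenvalue $z^L$. Let $\mu$ be a corresponding left eigenvector, scaled so that $\mathbb E|\mu^*\omega_j|^2=1$. Cauchy–Schwarz with the row vector $\mu^*(-B_L,-A_L,I)$ gives

$$
\phi_{\rm end}^\top\Gamma^{-1}\phi_{\rm end}\ \ge\ \frac{|\mu^*\bar y_M|^2}{\sum_j|\mu^*\omega_j|^2}.
$$

By Markov's inequality, the denominator exceeds $2M/\alpha$ with probability at most $\alpha/2$. Outside this event, (T2) implies

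$$
|z^{-L(M-1)}\mu^*\bar y_M|\le\alpha\sqrt{2/11}. \tag{6}
$$

The variable inside the modulus is $\mu^*\omega_0$ plus a term independent of $\omega_0$. In some real direction, $\mu^*\omega_0$ has variance at least $1/2$, and hence density at most $1/\sqrt\pi$. So (6) has probability at most $2\alpha\sqrt{2/(11\pi)}<\alpha/2$. ∎

*Proof of Thm. 1.* Fix one pair $(z,w_0)$ from Lem. 1. It depends only on the system and the supply rate. If $|z|\le\rho$, Lem. 3 bounds the probability that $\Gamma\succ0$ and (T1) holds by $\alpha$, because $s\le0$ on $\mathcal L$. If $|z|>\rho$, then the input component of $w_0$ is zero. Thus $\det a(z)=0$, and Lem. 4 applies. ∎

**Remark 1.** Let $\hat\gamma$ be the infimum of the gains for which the data pass, with $\inf\emptyset=\infty$. Let $\gamma$ be the true gain, taken to be infinite for an unstable system. Passing is monotone in the tested gain, so Thm. 1 gives $\mathbb P(\hat\gamma<\gamma)\le\alpha$. The same argument applies to the passivity index.

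**Remark 2.** The true model need not satisfy the noise bound. For $\Theta'=\Theta$, inequality (4) reads $\mathcal E\Phi^\dagger\Phi\mathcal E^\top\preceq\theta\hat S$. Its diagonal entries in whitened coordinates are independent, so its probability is at most

$$
\mathbb P(\chi^2_d\le\theta\chi^2_\nu)^{pJ},
$$

with independent chi-square variables. For $m=p=l=2$, $L=4$ and $\alpha=0.05$, the limit of this bound as $N\to\infty$ is below $10^{-10}$. Thm. 1 nevertheless limits the probability of a false certificate to $0.05$.

## V. An LMI condition

Condition (T1) involves a continuum of frequencies. We now give a sufficient LMI whose size does not depend on $N$.

Take as variables a block $\mathbf w=(w_0,\dots,w_{L+l-1})$, with interior $\tilde y$ and regressor $\phi$, and two vectors $\pi,\pi^+\in\mathbb R^{p(J-1)}$. Define

$$
x=(w_0,\dots,w_{L+l-2},\pi),\qquad x^+=(w_1,\dots,w_{L+l-1},\pi^+),\qquad \delta=\begin{pmatrix}\pi\\0\end{pmatrix}-\begin{pmatrix}0\\\pi^+\end{pmatrix}\in\mathbb R^{pJ}.
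$$

For $\Gamma\succ0$ and $\hat S\succ0$, set

$$
\Psi=|\tilde y-\hat\Theta\phi+\delta|^2_{\hat S^{-1}}-\theta|\phi|^2_{\Gamma^{-1}} .
$$

We seek $P_1,P_2\succeq0$ and $\tau\ge0$ such that, for all $(\mathbf w,\pi,\pi^+)\ne0$,

$$
|x^+|^2_{P_1}-|x|^2_{P_1}+\rho^2|x|^2_{P_2}-|x^+|^2_{P_2}<s(w_0)+\tau\Psi. \tag{7}
$$

This inequality is linear in $(P_1,P_2,\tau)$ and in $\Pi$. To study when it is feasible, we consider long experiments.

**Assumption 3.** The inputs are independent $\mathcal N(0,I)$ vectors. The system, the initial outputs, $l$, $L$ and $\alpha$ are fixed, and $N\to\infty$. The radius satisfies $N(\rho-1)\to\infty$ and $\sqrt N(\rho-1)\to0$.

For a stable system, the stationary process $(u,y)$ has a positive definite spectral density, even if $l$ overestimates the lag. The law of large numbers and Lem. 2 therefore give

$$
\frac\Gamma M\to\bar\Gamma\succ0,\qquad \frac{\hat S}M\to\Lambda^{-1},\qquad \sqrt M(\hat\Theta-\Theta)\Rightarrow\Lambda^{-1/2}\mathcal Z\bar\Gamma^{-1/2},\qquad M\theta\to2\log\frac1\alpha. \tag{8}
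$$

Here $\mathcal Z$ has independent standard Gaussian entries, $\Rightarrow$ denotes convergence in distribution, and the first two limits hold in probability. The left side of (T2) is $O_{\mathbb P}(1/M)$ and $\rho^{2L(M-1)}\to\infty$. Hence (T2) holds with probability tending to one.

We also need the limit of $E$. The block $(z^kw)$ has the equation errors $z^ka(z)(y-G(z)u)$. By (3),

$$
D(F-\Theta H)w=X(z)(y-G(z)u) \tag{9}
$$

for a matrix $X(z)$ that is smooth near the unit circle. Let $|z|=1$ and $r\in\mathbb C^p$. The block row of $\mathcal A^\top\Sigma_L^{-1}$ at interior time $k$ maps the sequence $(z^ir)_i$ to

$$
\sum_{i=0}^la_i^\top\Sigma^{-1}z^{k+i}r=z^ka(z)^*\Sigma^{-1}r .
$$

Therefore, on the unit circle,

$$
X=S_0f,\qquad S_0=D\Lambda^{-1}D^*\succ0,\qquad f=a^*\Sigma^{-1}a\succ0. \tag{10}
$$

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. If $\Gamma\succ0$, $\hat S\succ0$ and (7) is feasible, then (T1) holds. Thm. 1 thus remains valid with (7) in place of (T1).
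2. If Assumption 3 also holds and system (1) is strictly dissipative, then (7) is feasible and (T2) holds with probability tending to one.

*Proof.* 1) Inequality (7) extends to complex vectors. Take $w_k=z^kw$ and $\pi^+=z\pi$ with $1\le|z|\le\rho$. Then $x^+=zx$, and the left side equals

$$
(|z|^2-1)|x|_{P_1}^2+(\rho^2-|z|^2)|x|^2_{P_2}\ge0 .
$$

The map $\pi\mapsto\delta$ is injective, and $D(z)\delta=0$ by telescoping. By a dimension count, its range is $\ker D(z)$. Hence

$$
\min_\pi\Psi=|Ew|^2_{S^{-1}}-\theta|w|_K^2 .
$$

For nonzero $w\in\mathcal C(z)$, this minimum is nonpositive, so $s(w)>0$.

2) The system is stable by Lem. 1. By (8), $M\Psi\to\Psi_0=|\tilde y-\Theta\phi+\delta|^2_\Lambda$. Consider a nonzero vector with $x^+=zx$, $|z|=1$ and $\Psi_0=0$. Applying $D$ and using (9) and (10) gives $y=G(z)u$. Then $\tilde y=\Theta\phi$, so $\pi=0$ and $w\ne0$. Lem. 1 now gives $s(w)>0$.

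By compactness, there is $\tau_0>0$ such that $s+\tau_0\Psi_0>0$ for all nonzero vectors with $x^+=zx$ and $|z|=1$. The relation between $x$ and $x^+$ is a nilpotent system with input $(w_{L+l-1},\pi^+)$. The KYP lemma provides a symmetric $P$, which we write as $P_1-P_2$ with $P_1,P_2\succeq0$. These matrices satisfy (7) with $\rho=1$ and with $\tau_0\Psi_0$ in place of $\tau\Psi$. The inequality is strict, so it persists for $\tau=M\tau_0$ with probability tending to one. ∎

**Remark 3.** In [1, Sec. VI], no useful bounds were obtained when the lag was overestimated. Under the Gaussian noise model, Thm. 2 applies to every upper bound on the lag.

## VI. Accuracy of the bound on the operator gain

We compare the bound $\hat\gamma$ of Rem. 1 with the best bound available from a least-squares ellipsoid that contains the true system.

Write (1) as $y_k=\Theta_1\zeta_k+v_k$, where $\zeta_k=(\xi_k,u_k)$ has dimension $d_1=l(m+p)+m$. Let $\Gamma_1$ and $\hat\Theta_1$ be the Gram matrix and the least-squares estimate of this one-sided regression. Energy bounds as in [1] and regions of the type in [4] lead to sets

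$$
\{\Theta':\ (\Theta'-\hat\Theta_1)\Gamma_1(\Theta'-\hat\Theta_1)^\top\preceq S_1\}. \tag{11}
$$

Such a set contains $\Theta_1$ exactly when $S_1\succeq\mathcal E_1\mathcal E_1^\top$, where $\mathcal E_1=(\hat\Theta_1-\Theta_1)\Gamma_1^{1/2}$.

Let $\gamma_{\rm set}$ be the infimum of the gains for which the members of (11) share a storage function as in Def. 1, with $S_1=\mathcal E_1\mathcal E_1^\top$. This is the most favorable choice. It corresponds to giving the method of [1] the exact Gram matrix of the noise.

**Assumption 4.** The system is stable. The largest singular value of $G(e^{i\omega})$ attains its maximum $\gamma>0$ at exactly one $\omega_\star\in[0,\pi]$, and it is simple there.

Put $z_\star=e^{i\omega_\star}$. Choose unit vectors with $G(z_\star)u_\star=\gamma\eta$, and let $w_\star=(u_\star,\gamma\eta)$. Let $\zeta_\star$ be the regressor $\zeta_l$ of the signal $z_\star^kw_\star$, and let $\bar\Gamma_1$ be the stationary covariance of $\zeta_k$. With all functions evaluated at $z_\star$, define

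$$
k_\star=|\zeta_\star|^2_{\bar\Gamma_1^{-1}},\qquad c^2=k_\star\,\eta^*f^{-1}\eta,\qquad c_L^2=L(k_\star+L-1)\,\eta^*(fS_0f)^{-1}\eta,
$$

$$
\beta=\sum_{i=1}^l i\,\big\|\Sigma^{-1/2}a_i\,a(z_\star)^{-1}\Sigma^{1/2}\big\| .
$$

The number $\beta$ acts as a time constant and does not change when the lag is overestimated. For a first-order system with $\|\Sigma^{-1/2}a_1\Sigma^{1/2}\|\le\varrho<1$, we have $\beta\le\varrho/(1-\varrho)$ in every dimension.

**Theorem 3.** Let Assumptions 1, 3 and 4 hold.

1. The sequence $\sqrt N(\hat\gamma-\gamma)$ converges in distribution to a Gaussian variable with mean $c_L\sqrt{2\log(1/\alpha)}$ and standard deviation at most $c_L$. The standard deviation equals $c_L$ if $z_\star=\pm1$.
2. The sequence $\sqrt N(\gamma_{\rm set}-\gamma)$ is bounded below by random variables that converge in distribution to a limit with mean at least $c\sqrt{d_1-1}$ and standard deviation at most $2c$.
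3. The two constants satisfy
$$
\frac{c_L^2}{c^2}\le\frac{2L}{J+1}\cdot\frac{L+l}{l+1}\Big(1+\frac{\pi\beta}{J+1}\Big)^2 .
$$
In particular, $L=2l$ gives $c_L\le\sqrt{12}\,\big(1+\pi\beta/(l+1)\big)\,c$.

*Proof.* By the Skorokhod representation theorem, we may treat the limits below as almost sure and apply Lem. 6 in the appendix.

1) When (T2) holds, $\hat\gamma$ is the supremum of $|y|/|u|$ over the cones in (T1). By (8)–(10), these cones have the form in Lem. 6, with $\epsilon=M^{-1/2}$ and the limits

$$
\Delta=X^{-1}D\Lambda^{-1/2}\mathcal Z\bar\Gamma^{-1/2}H,\qquad W=X^{-1}S_0X^{-*},\qquad \bar K=2\log(1/\alpha)\,H^*\bar\Gamma^{-1}H .
$$

On the unit circle, $W=(fS_0f)^{-1}$.

The stationary regressor $\phi_0$ is an invertible linear function of three independent vectors: $\zeta_l$, the remaining $L-1$ inputs, and the noise term $\omega_0$ from the proof of Lem. 4. The last of these vanishes on the signal $z_\star^kw_\star$. Hence

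$$
|Hw_\star|^2_{\bar\Gamma^{-1}}=k_\star+L-1 .
$$

The variable $\operatorname{Re}\eta^*\Delta w_\star$ is centered Gaussian, with variance at most $|\eta|_W^2(k_\star+L-1)$. Equality holds if $z_\star=\pm1$, since all vectors can then be taken real. Lem. 6 and $N/M\to L$ prove the claim.

2) The martingale central limit theorem gives $\mathcal E_1\Rightarrow\Sigma^{1/2}\mathcal Z_1$, where $\mathcal Z_1$ is a standard Gaussian $p\times d_1$ matrix. In particular, the limit of $S_1$ is almost surely nonsingular.

A common storage function satisfies the strict dissipation inequality for all real $(\zeta,y)\ne0$ with

$$
|y-\hat\Theta_1\zeta|_{S_1^{-1}}\le|\zeta|_{\Gamma_1^{-1}}. \tag{12}
$$

The S-lemma [16] replaces this single quadratic constraint by a multiplier. The implication therefore extends to complex vectors. For a signal $z^kw$ with $|z|=1$, the storage increment is zero. So $\gamma_{\rm set}$ is at least the supremum of $|y|/|u|$ over the signals of this form that satisfy (12).

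Apply Lem. 6 with $\epsilon=N^{-1/2}$. With $\lambda^*=z_\star^{-l}\eta^*a(z_\star)^{-1}\Sigma^{1/2}$, the limit of the rescaled lower bound is

$$
\operatorname{Re}\big(\lambda^*\mathcal Z_1\bar\Gamma_1^{-1/2}\zeta_\star\big)+\sqrt{k_\star}\,|\lambda^*\mathcal Z_1| .
$$

We have $k_\star|\lambda|^2=c^2$. The first term is centered with variance at most $c^2$. The second has second moment $c^2d_1$ and is $c$-Lipschitz in $\mathcal Z_1$. By the Gaussian Poincaré inequality, its variance is at most $c^2$, so its mean is at least $c\sqrt{d_1-1}$.

3) The vector $\zeta_k$ contains $l+1$ white inputs, so $k_\star\ge l+1$. Thus

$$
\frac{k_\star+L-1}{k_\star}\le\frac{L+l}{l+1}.
$$

It remains to bound $fS_0f$ from below. Let $h_k=\sin\big(\pi(k-l+1)/(J+1)\big)$ for $l\le k<L$, and $h_k=0$ otherwise. With $\ell^2$ norms, and $\nabla h$ the first difference,

$$
\sum_kh_k\ge\|h\|^2=\frac{J+1}2,\qquad \|\nabla h\|\le\frac{\pi}{J+1}\|h\| .
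$$

For $g\in\mathbb C^p\setminus\{0\}$, consider the interior $\tilde y=(h_kz_\star^kg)_{k=l}^{L-1}$. Then $D\tilde y=(\sum_kh_k)g$ and

$$
(\mathcal A\tilde y)_k=z_\star^k\Big(h_k\,a(z_\star)g+\sum_{i=1}^l(h_{k-i}-h_k)z_\star^{-i}a_ig\Big).
$$

The triangle inequality gives $|\tilde y|_\Lambda\le(\|h\|+\beta\|\nabla h\|)\,|g|_f$. By Cauchy–Schwarz,

$$
g^*fS_0fg=|D^*fg|^2_{\Lambda^{-1}}\ge\frac{|\tilde y^*D^*fg|^2}{|\tilde y|^2_\Lambda}\ge\frac{J+1}{2}\Big(1+\frac{\pi\beta}{J+1}\Big)^{-2}g^*fg .
$$

Inverting this matrix inequality proves the claim. ∎

**Remark 4.** Suppose that $z_\star=\pm1$ and that $\theta$ is replaced by $r^2/M$. The proof of part 1 then shows that $\mathbb P(\hat\gamma<\gamma)$ tends to the standard Gaussian tail at $r$. So the constant $2$ in $2\log(1/\alpha)$ cannot be lowered for this test uniformly in $\alpha$.

**Remark 5.** Thm. 3 does not conflict with the minimax lower bounds for gain estimation in [17], which grow with the lag. The sensitivity $c$ itself grows with $l$, since $k_\star\ge l+1$. What is removed is the additional factor $\sqrt{d_1-1}$.

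**Example 1.** Consider a plant with $a(z)=I$ that satisfies Assumption 4. Then $f=\Sigma^{-1}$ and $S_0=J\Sigma$. For $L=2l$, the definitions give $c_L^2\le6c^2$.

At $\alpha=0.05$, the mean of the limit in part 1 is at most $6c$. For $m=p=5$ and $l=20$, the mean in part 2 is at least $c\sqrt{204}$. To first order, the ellipsoid then needs more than five times as much data for the same mean excess, even though it is given the exact noise Gram matrix. For small systems, such as $m=p=l=2$, these bounds show no advantage in accuracy.

## VII. Conclusion and Outlook

A valid dissipativity certificate does not require a noise bound that the true system satisfies. For one open-loop trajectory with white Gaussian equation noise, and for supply rates with $s(0,y)\le0$, it suffices to enlarge the two-sided residual by $\alpha^{-2/\nu}$ and to check the last samples. The corresponding calibration of the one-sided residual can fail with probability tending to one.

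The finite-sample guarantee uses Gaussianity and the independence of input and noise. It does not cover a supply rate or a controller selected from the same data, apart from monotone families as in Rem. 1. The accuracy analysis is asymptotic and concerns condition (T1), not the LMI. Closed-loop data, other noise distributions and a finite-sample accuracy bound remain open.

## Appendix

**Lemma 5.** Let $X_1,X_2\sim\chi^2_2$ and $Z_1,Z_2\sim\chi^2_\nu$ be independent, with $\nu\ge1$. Let $q\in[0,1]$ and $(1+\theta)^{-\nu/2}=\alpha\le1/8$. Then

$$
\mathbb P\big(X_1+qX_2>\theta(Z_1+qZ_2)\big)\le\alpha .
$$

*Proof.* By continuity, we may assume $0<q<1$. Put $\varphi(x)=1-(1+x)^{-\nu/2}$. We use

$$
\mathbb P(X_1+qX_2>t)=\frac{e^{-t/2}-qe^{-t/(2q)}}{1-q},\qquad \mathbb Ee^{-xZ_i/2}=1-\varphi(x).
$$

The probability in question therefore equals

$$
\alpha\Big(1-\frac{\varphi(\theta q)-q\varphi(\theta/q)}{1-q}\Big),
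$$

and it suffices to show $\varphi(\theta q)\ge q\varphi(\theta/q)$. Since $1+\theta q\ge(1+\theta)^q$, we have $(1+\theta q)^{\nu/2}\ge8^q$.

If $q\le2/3$, then $\varphi(\theta q)\ge1-8^{-q}\ge q$ by concavity, and the claim follows from $\varphi\le1$.

If $q\ge2/3$ and $x\ge\theta q$, then $t=\frac\nu2\log(1+x)\ge\log4$. Hence

$$
1+\frac{\nu x}{1+x}\le1+2t\le e^t=(1+x)^{\nu/2}.
$$

This is the inequality $2x\varphi'(x)\le\varphi(x)$. So $\varphi(x)/\sqrt x$ is nonincreasing on $[\theta q,\infty)$. Comparing its values at $\theta q$ and $\theta/q$ proves the claim. ∎

**Lemma 6.** Let Assumption 4 hold, and let $\epsilon\to0$. For $1\le|z|\le1+o(\epsilon)$, consider the cones

$$
\big\{w=(u,y):\ |y-G(z)u-\epsilon\Delta_\epsilon(z)w|_{W_\epsilon(z)^{-1}}\le\epsilon|w|_{K_\epsilon(z)}\big\}.
$$

Suppose that $\Delta_\epsilon$, $W_\epsilon$ and $K_\epsilon$ are continuous and commute with complex conjugation. Suppose also that they converge uniformly near the unit circle to $\Delta$, $W\succ0$ and $\bar K\succ0$. Then the supremum of $|y|/|u|$ over the nonzero elements of these cones is

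$$
\gamma+\epsilon\Big(\operatorname{Re}\eta^*\Delta(z_\star)w_\star+|\eta|_{W(z_\star)}|w_\star|_{\bar K(z_\star)}\Big)+o(\epsilon).
$$

*Proof.* For small $\epsilon$, every nonzero element has $u\ne0$, so we normalize $|u|=1$. The elements are the solutions of

$$
y=Gu+\epsilon\big(\Delta_\epsilon w+|w|_{K_\epsilon}W_\epsilon^{1/2}g\big),\qquad|g|\le1 .
$$

For each $g$, the right side is a contraction in $y$. With $w_u=(u,Gu)$, its fixed point is

$$
y=Gu+\epsilon\big(\Delta w_u+|w_u|_{\bar K}W^{1/2}g\big)+o(\epsilon),
$$

uniformly in $z$, $u$ and $g$. Replacing $z$ by $z/|z|$ changes this by $o(\epsilon)$. Up to $o(\epsilon)$, the supremum is therefore

$$
\max_{|z|=|u|=|\eta'|=1}\Big[\operatorname{Re}\eta'^*Gu+\epsilon\big(\operatorname{Re}\eta'^*\Delta w_u+|\eta'|_W|w_u|_{\bar K}\big)\Big].
$$

By compactness, this equals $\gamma$ plus $\epsilon$ times the maximum of the second term over the maximizers of the first, up to $o(\epsilon)$. Those maximizers are $(z_\star,u_\star,\eta)$, up to a common phase of the two vectors and conjugation. Neither operation changes the second term. ∎
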